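# On the Optimal Out-of-Sample Sharpe Ratio of Multiperiod Mean-Variance Portfolios with a Reference in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiperiod mean-variance investor can draw on a training sample, a reference portfolio, and the returns that arrive during trading. We ask for the largest out-of-sample Sharpe ratio that any policy can extract from them. For Gaussian returns with unknown mean and known covariance, we determine its exponential rate when the number of assets, the sample size and the horizon grow proportionally. The rate is the value of a scalar variational problem over randomized learning curves. A feedback policy attains it without knowing the Sharpe ratio of the market or of the reference, and a strong converse holds for all policies. Over a wide parameter range the rate has a closed form, given by a delayed version of the usual learning curve. We also exhibit parameters at which the closed form fails and randomization is needed. Reference-regulated policies with parameters fixed at the initial date fall short by an exponential factor, however they are tuned.

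## 1 Introduction

Li and Ng (2000) extended the mean-variance (MV) model of Markowitz (1952) to $T$ periods. If the best one-period Sharpe ratio is $\theta$, their feedback policy gives terminal wealth a squared Sharpe ratio of $(1+\theta^2)^T-1$. This exponential premium requires knowledge of the expected returns, which cannot be estimated accurately when the number of assets $p$ is comparable to the sample size $n$.

Deng, Gao and Wang (2026) respond by penalizing deviations from a reference portfolio. They compute the limiting out-of-sample Sharpe ratio of the resulting reference-regulated (RRMV) policies, with $T$ fixed and $p/n\to c$, and show that the penalty can improve it. Their analysis invites a question: *how much can be obtained from the sample and the reference by any policy at all?*

The question is most delicate when $T$ is comparable to $p$ and $n$. The investor then learns an appreciable part of the mean while trading. However, the variance of a feedback policy comes from exponentially rare paths, and on those paths learning does not proceed at its usual speed.

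We make three contributions. First, we find the exact exponential rate of the optimal Sharpe ratio in this regime, for every signal strength and every imperfect reference (Theorem 1). The Sharpe ratio is evaluated under the true mean and conditionally on the training sample, as in Deng et al. (2026).

Second, we evaluate the rate (Theorem 2). Let $q_0$ be the squared one-period Sharpe ratio attainable at the initial date, and let $T/p\to s$. If $\theta^2\le\sqrt5-2$, or $\theta^2\ge3$, or $s$ is small enough, the optimal squared Sharpe ratio is
$$
\exp\Big\{p\int_0^s\log(1+q(u))\,du+o(p)\Big\},
$$
where $q(u)$ is determined by
$$
u=\int_{q_0}^{q(u)}\Big(\theta^2-y-2\log\frac{1+q(u)}{1+y}\Big)^{-2}dy. \tag{1}
$$
Deleting the logarithm in (1) gives the ordinary learning curve. The logarithm therefore measures exactly how much learning is lost to the variance criterion. Some restriction on the parameters is necessary (Proposition 1).

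Third, we place reference regulation on this scale (Proposition 2 and Corollary 1). No choice of penalties takes an RRMV policy beyond the rate $s\log(1+q_0)$, which is strictly suboptimal. The reference itself is worth an explicit number of training observations.

### 1.1 Related Literature

One strand of work evaluates particular estimated portfolios, including Kan and Zhou (2007), Ao, Li and Zheng (2019) and Meng, Cao and Wang (2025). Deng et al. (2026) carry this analysis to feedback policies, and we adopt their model with known covariance.

A second strand bounds what estimated portfolios can achieve in one period. Pav (2014) gives a Cramér–Rao bound for estimators satisfying symmetry conditions. Da, Nagel and Xiu (2024) derive the optimal feasible Sharpe ratio when many weak alphas must be learned. Our initial value $q_0$ is a quantity of this kind and is not new.

A third strand studies dynamic MV selection with learning. Xiong and Zhou (2007), De Franco, Nicolle and Pham (2018) and Bäuerle and MacKay (2026) solve continuous-time problems whose objectives average over a prior. Huang, Jia and Zhou (2024) bound the regret of learning over repeated episodes. Our discrete-time market is incomplete, so replication is unavailable. Our criterion is also evaluated at the true mean along a single investment episode. To our knowledge, its optimum in the proportional regime has not been determined before.

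Several ideas in the proofs come from elsewhere.

- The reduction of the Sharpe ratio to a quadratic loss is classical (Li and Ng, 2000; Černý and Kallsen, 2007).
- The convex conjugate defining our policy is modeled on the formula of Hopf (1965).
- Martingale splitting comes from games with incomplete information (Aumann and Maschler, 1995; Cardaliaguet and Rainer, 2009).
- Building a high-dimensional vector from nearly orthogonal increments resembles the algorithms of Subag (2021) and El Alaoui, Montanari and Sellke (2021).
- The last step of the converse uses the blowing-up method of Ahlswede, Gács and Körner (1976).

### 1.2 Paper Organization and Notations

Section 2 presents the model, the variational problem and the policy. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix, $\varphi$ for the standard Gaussian density on $\mathbb R^p$, and $\dot x$ for a time derivative.

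## 2 Market Model and Learning Policies

### 2.1 Multiperiod MV portfolios with unknown mean

There are $p$ risky assets with excess returns $P_t$, and a riskless asset with gross return $r>0$. Holdings $u_t\in\mathbb R^p$ generate the wealth $X_{t+1}=rX_t+P_t^\top u_t$. The training sample is $P_{-n},\dots,P_{-1}$. A reference portfolio $w\ne0$ is given in advance. A *policy* chooses each $u_t$ as an arbitrary measurable function of $P_{-n},\dots,P_{t-1}$.

**Assumption 1.** The returns are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$ is known. As $p\to\infty$,
$$
\frac pn\to c,\qquad \frac Tp\to s,\qquad \mu^\top\Sigma^{-1}\mu\to\theta^2,\qquad \frac{w^\top\mu}{\sqrt{w^\top\Sigma w}}\to\zeta,
$$
where $c,s,\theta\in(0,\infty)$ and $\zeta^2<\theta^2$.

After a linear change of coordinates and a rescaling of $w$, we take $\Sigma=I$ and $\|w\|=1$. With $v_t=r^{-t-1}u_t$, the discounted gain is
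$$
G=r^{-T}X_T-X_0=\sum_{t<T}v_t^\top P_t.
$$
Let $\mathbb E_\mu$ denote expectation over $P_0,\dots,P_{T-1}$ with the training sample held fixed. The out-of-sample Sharpe ratio and its exponent are
$$
\mathrm{SR}=\frac{\mathbb E_\mu G}{\sqrt{T\operatorname{Var}_\mu G}},\qquad \mathcal E=\frac1p\log\big(1+T\cdot\mathrm{SR}^2\big).
$$
We set $\mathrm{SR}=0$ if $\mathbb E_\mu G^2$ is zero or infinite. Minimizing a quadratic gives
$$
e^{-p\mathcal E}=\min_{\alpha\in\mathbb R}\mathbb E_\mu(1-\alpha G)^2. \tag{2}
$$

For $P\sim\mathcal N(M,I)$, the Cauchy–Schwarz inequality gives
$$
\mathbb E(y-v^\top P)^2=(y-v^\top M)^2+\|v\|^2\ge\frac{y^2}{1+\|M\|^2}, \tag{3}
$$
with equality at $v=yM/(1+\|M\|^2)$. Iterating (3) recovers the known-mean optimum $\mathcal E\to s\log(1+\theta^2)$.

Define $m>0$, $q_0>0$ and $a$ by
$$
\frac1m=\frac1{\theta^2-\zeta^2}+\frac1c,\qquad q_0=\theta^2-m,\qquad a=1+q_0. \tag{4}
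$$
Thus $q_0$ is the part of $\theta^2$ learned by time zero, and $m$ is the remainder. For $\zeta=0$ we get $q_0=\theta^4/(\theta^2+c)$, the attenuated squared Sharpe ratio in Corollary 2 of Deng et al. (2026).

### 2.2 A variational problem over learning schedules

For parameters $a\ge1$ and $m>0$, put
$$
h(x)=\log(a+x)+\frac{m-x}2,\qquad f(x)=-\frac12\log\Big(1-\frac xm\Big).
$$
On $[0,m]$, the function $h$ is positive and strictly concave, and $|h'|\le1/2$.

A *schedule* of length $s>0$ starting from $\lambda\in[0,\sqrt m)$ consists of:

- deterministic durations $\tau_1,\dots,\tau_J>0$ with sum $s$;
- a finite probability space with a filtration $\mathcal G_0\subset\dots\subset\mathcal G_J$, where $\mathcal G_0$ is trivial;
- $\mathcal G_j$-measurable variables $0\le y_j\le z_j<\sqrt m$ such that $\mathbb E[y_j\mid\mathcal G_{j-1}]=z_{j-1}$, where $z_0=\lambda$.

On the $j$th time interval, let $x(t)$ move linearly from $y_j^2$ to $z_j^2$. So $\sqrt{x}$ increases within intervals and may make a mean-zero jump, called a *split*, between them. The cost of the schedule is
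$$
\mathbb E\Big[\int_0^s h(x(t))\,dt-\sum_{j=1}^J\sqrt{\tau_j(z_j^2-y_j^2)}+f(z_J^2)\Big]. \tag{5}
$$
Let $C(s,\lambda)$ be the infimum of (5), let $C(0,\lambda)=f(\lambda^2)$, and define
$$
\Gamma(s)=C(s,0).
$$
Unless stated otherwise, $a$ and $m$ are those of (4).

The sum in (5) equals $\int_0^s\sqrt{\dot x}\,dt$. For a deterministic schedule starting from zero, the cost can therefore be written as
$$
\int_0^s\Big[\log(1+q_0+x)+\frac{(m-x-\sqrt{\dot x})^2}{2(m-x)}\Big]dt .
$$
One may read $x$ as the squared Sharpe ratio learned since trading began. The first term is then the Li–Ng rate at the current level of knowledge. The second charges for departures from the ordinary learning speed $\dot x=(m-x)^2$.

**Lemma 1.**

1. We have $C(s,\lambda)\ge f(\lambda^2)-\sqrt{sm}$. With $\lambda/\sqrt m$ held fixed, $C$ is continuous in $(s,a,m)$ for $s,m>0$ and $a\ge1$.
2. For $s\ge0$, $\delta>0$ and $0\le\lambda\le\lambda'<\sqrt m$,
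$$
C(s+\delta,\lambda)\le C(s,\lambda')+\delta h(\lambda^2)+\delta(\lambda'^2-\lambda^2)-\sqrt{\delta(\lambda'^2-\lambda^2)}.
$$
3. The function $C(s,\cdot)$ is convex and nondecreasing.

### 2.3 The optimal policy

Let $\hat\mu$ be the training mean and let $\hat\zeta=w^\top\hat\mu$. Define
$$
\hat\beta=\max\Big\{\|\hat\mu-\hat\zeta w\|^2-\frac pn,\ \frac1p\Big\},\qquad b=\hat\zeta w+\frac{\hat\beta}{\hat\beta+p/n}(\hat\mu-\hat\zeta w),
$$
$$
\hat a=1+\|b\|^2,\qquad \hat m=\frac{\hat\beta\,p/n}{\hat\beta+p/n}+p^{-1/4}.
$$
The vector $b$ shrinks the sample mean toward the reference. Let $\Pi$ be the orthogonal projection onto $b^\perp$.

Put $d=p-4$ and $\varepsilon=p^{-1/4}$. With $C$ computed at $(\hat a,\hat m)$, define for $j=0,\dots,T$ and $\rho\ge0$
$$
F_j(\rho)=\max_{0\le\lambda<\sqrt{\hat m}}\big\{\lambda\rho-C(j/d,\lambda)-\varepsilon\lambda^2\big\}. \tag{6}
$$
By Lemma 1 the maximizer $\lambda_j(\rho)$ exists and is unique. At time $t$, compute
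$$
S_t=\sum_{0\le i<t}\Pi P_i,\qquad R_t=\sqrt{\|S_t\|^2+d},\qquad L_t=\lambda_{T-t-1}(R_t/d)\,\frac{S_t}{R_t},
$$
and hold
$$
v_t=Y_t\,\frac{b+L_t}{1+\|b+L_t\|^2},\qquad\text{where } Y_t=1-\sum_{0\le i<t}v_i^\top P_i. \tag{7}
$$
This is the Li–Ng feedback rule with $b+L_t$ in place of $\mu$. The weight given to new returns depends on their size and on the time remaining. The policy uses neither $\theta$ nor $\zeta$. Multiplying all holdings by a positive constant changes the wealth target without changing the Sharpe ratio.

## 3 Statistical Limit of Out-of-Sample Performance

### 3.1 The optimal exponent

For the converse, the mean is drawn before any returns from
$$
\mu\sim\mathcal N\Big(\zeta w,\ \frac{\theta^2-\zeta^2}{p}I\Big). \tag{8}
$$
Such a mean satisfies the limits in Assumption 1 in probability. The Sharpe ratio is still computed at the realized $\mu$.

**Theorem 1.** *Let $\eta>0$.*

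1. *For every sequence of markets satisfying Assumption 1, the policy (7) has $\mathrm{SR}>0$ and $\mathcal E\ge\Gamma(s)-\eta$ with probability tending to one.*
2. *Under (8), every sequence of policies satisfies $\mathbb P(\mathcal E\ge\Gamma(s)+\eta)\to0$, even if the policies know $\theta$ and $\zeta$. In particular, for every sequence of policies, the same conclusion holds along some deterministic sequence of means satisfying Assumption 1.*

Thus $\Gamma(s)$ is the minimax exponent. Part 2 is a strong converse: no policy can exceed this exponent by a fixed amount for even a small fixed fraction of means and training samples. It applies a fortiori to an investor who must also estimate $\Sigma$.

### 3.2 A closed form and its limits

Put $\bar q=\min\{\theta^2,\ (1+q_0)e^{m/2}-1\}$.

**Theorem 2.** *For each $u>0$, equation (1) has a unique solution $q(u)\in(q_0,\bar q)$, which increases from $q_0$ to $\bar q$. The infimum of (5) over deterministic schedules starting from zero is*
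$$
\Gamma_0(s)=\int_0^s\log(1+q(u))\,du.
$$
*Hence $\Gamma(s)\le\Gamma_0(s)$. Equality holds if $\theta^2\le\sqrt5-2$, or if*
$$
m-2\log\frac{1+q(s)}{1+q_0}\ \ge\ \min\Big\{\frac19,\ m\,\frac{1-q_0}{1+q_0}\Big\}. \tag{9}
$$
*Condition (9) holds for every $s$ when $\theta^2\ge3$ or $q_0\ge1$. For arbitrary parameters it holds for all sufficiently small $s$.*

The condition $\theta^2\le\sqrt5-2$ allows annualized Sharpe ratios up to $1.68$ with monthly trading, and up to $3.5$ with weekly trading. The next result shows that splits cannot be dropped in general.

**Proposition 1.** *Suppose that $m=2\log(1+m/a)$, which has a positive solution for each $q_0\in(0,1)$. There is a constant $c_0>0$ such that, as $s\to\infty$,*
$$
\Gamma_0(s)\ge s\log(1+\theta^2)-O(\log s),\qquad \Gamma(s)\le s\log(1+\theta^2)-c_0s^{1/3}.
$$
*In particular, $\Gamma(s)<\Gamma_0(s)$ for all large $s$.*

### 3.3 Performance of reference-regulated portfolios

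Call a sequence of policies *frozen* if each $v_t$ lies in a subspace of uniformly bounded dimension determined by the training sample. The subspace may vary with $t$, and the position within it may depend on the entire past.

In the notation of Deng et al. (2026), the RRMV holding at time $t$ lies in the span of $\hat D_t^{-1}\hat\mu$ and $\hat D_t^{-1}Q_tw_t$. RRMV policies are therefore frozen for all penalties $Q_t$ and references $w_t$ chosen from the information at time zero. This includes choices made by validation.

**Proposition 2.** *Under (8), frozen policies satisfy $\mathbb P(\mathcal E\ge s\log(1+q_0)+\eta)\to0$ for every $\eta>0$. Under Assumption 1, the frozen policy $v_t=Y_tb/\hat a$ has $\mathcal E\ge s\log(1+q_0)-o_{\mathbb P}(1)$.*

Let $q_{\rm L}(u)=\theta^2-(1/m+u)^{-1}$. This is the ordinary learning curve, obtained from (4) by replacing $n$ with $n+up$.

**Corollary 1.** *For all parameters and all $s>0$,*
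$$
s\log(1+q_0)<\Gamma(s)<\int_0^s\log(1+q_{\rm L}(u))\,du.
$$
*Moreover, $\Gamma(s)/s\to\log(1+\bar q)$ as $s\to\infty$.*

The first inequality says that (7) beats every RRMV policy by a factor exponential in $p$. The second says that no policy can compound the one-period Sharpe ratios that its growing sample would support.

By (4), the reference enters the optimum only through $m$. Compared with a reference of zero Sharpe ratio, it is worth
$$
\frac{p\,\zeta^2}{\theta^2(\theta^2-\zeta^2)}
$$
additional training observations, to leading order. When $\theta^2\le1$, the ceiling $\bar q$ is strictly increasing in $q_0$. The advantage of a better reference then persists as $s\to\infty$, even though the mean is eventually estimated accurately.

For example, take $\theta^2=0.2$ and $c=0.5$. A reference with $\zeta=0$ gives $q_0\approx0.057$ and $\bar q\approx0.135$. A reference with $\zeta^2=0.1$ is worth $5p$ observations and gives $q_0\approx0.117$ and $\bar q\approx0.164$. In both cases $q_{\rm L}(u)\to0.2$.

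## 4 Conclusion

We have determined the best exponential rate of the out-of-sample Sharpe ratio when dimension, sample size and horizon are comparable. The sample and the reference act through a single initial value $q_0$. Learning during the horizon strictly raises the rate, though by less than the ordinary learning curve suggests.

The results concern Gaussian returns and unconstrained holdings, and they do not identify subexponential factors. Attainment requires a known covariance matrix, and the optimal rate with both moments unknown remains open. Outside the range of Theorem 2, the rate is given by (5) but is not evaluated in closed form.

## References

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.

Ao, M., Li, Y. and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies* 32.

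Aumann, R. J. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Bäuerle, N. and MacKay, A. (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.

Cardaliaguet, P. and Rainer, C. (2009). On a continuous-time game with incomplete information. *Mathematics of Operations Research* 34.

Černý, A. and Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. *Annals of Probability* 35.

Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER Working Paper 33070.

De Franco, C., Nicolle, J. and Pham, H. (2018). Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893.

Deng, Y., Gao, J. and Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.

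El Alaoui, A., Montanari, A. and Sellke, M. (2021). Optimization of mean-field spin glasses. *Annals of Probability* 49.

Hopf, E. (1965). Generalized solutions of non-linear equations of first order. *Journal of Mathematics and Mechanics* 14.

Huang, Y., Jia, Y. and Zhou, X. Y. (2024). Mean-variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. arXiv:2412.16175.

Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis* 42.

Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance* 10.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7.

Meng, X., Cao, Y. and Wang, W. (2025). Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization. *Journal of the American Statistical Association*.

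Pav, S. E. (2014). Bounds on portfolio quality. arXiv:1409.5936.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics* 74.

Xiong, J. and Zhou, X. Y. (2007). Mean-variance portfolio selection under partial information. *SIAM Journal on Control and Optimization* 46.

---

# Supplementary Material

## S1 Proofs for Section 2

### S1.1 Proof of Lemma 1

*Part 1.* Jensen's inequality gives $\mathbb Ey_j^2\ge\mathbb Ez_{j-1}^2$, so $\mathbb E\sum_j(z_j^2-y_j^2)\le m$. By Cauchy–Schwarz, the expected sum in (5) is at most $\sqrt{sm}$. Also $h\ge0$, $\mathbb Ez_J\ge\lambda$, and $z\mapsto f(z^2)$ is convex and increasing. This proves the lower bound.

To pass from $(s,a,m)$ to $(s',a',m')$, multiply the durations by $s'/s$ and the variables $y_j,z_j$ by $\sqrt{m'/m}$. The terminal term is unchanged. The sum is multiplied by $\sqrt{s'm'/(sm)}$. The integral changes by an amount that tends to zero, uniformly over schedules, as the parameters approach each other. Continuity follows.

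*Part 2.* Prepend to any schedule from $\lambda'$ a deterministic interval of duration $\delta$ running from $\lambda$ to $\lambda'$, and use $|h'|\le1/2$. If $s=0$, use this interval alone.

*Part 3.* The case $s=0$ is clear, so let $s>0$. Subdividing an interval does not change the cost. Any two schedules of length $s$ may therefore be given the same durations. Choose between them with a coin toss included in $\mathcal G_1$. This gives a schedule whose starting point and cost are the corresponding convex combinations, which proves convexity. For monotonicity, apply part 2 with $s-\delta$ in place of $s$, let $\delta\downarrow0$, and use part 1. ∎

## S2 Proofs for Section 3

### S2.1 Proof of Theorem 1, part 1

*Step 1: the training sample.* Let $\beta_p=\|\mu\|^2-(w^\top\mu)^2$. Since $\hat\mu\sim\mathcal N(\mu,I/n)$, the following hold up to errors $O_{\mathbb P}(p^{-1/2})$:
$$
\hat\zeta=w^\top\mu,\qquad \|\hat\mu-\hat\zeta w\|^2=\beta_p+p/n,\qquad \mu^\top(\hat\mu-\hat\zeta w)=\beta_p.
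$$
To the same accuracy, both $\|b\|^2$ and $b^\top\mu$ equal $(w^\top\mu)^2+\beta_p^2/(\beta_p+p/n)$, which tends to $q_0>0$. Hence
$$
\|\Pi\mu\|^2=\|\mu\|^2-\frac{(b^\top\mu)^2}{\|b\|^2}=\frac{\beta_p\,p/n}{\beta_p+p/n}+O_{\mathbb P}(p^{-1/2}).
$$
Write $\mu_\parallel=\mu-\Pi\mu$. It suffices to treat a deterministic sequence of training samples for which
$$
\hat a\to a,\qquad \hat m\to m,\qquad \|\mu_\parallel-b\|\to0,\qquad 0\le\hat m-\|\Pi\mu\|^2\to0. \tag{S1}
$$
For the rest of this proof, $h$, $f$ and $C$ use $(\hat a,\hat m)$. All $o(1)$ terms are uniform in the time and the state.

*Step 2: a deterministic inequality.* By Lemma 1, $F_j$ is the convex conjugate of a $2\varepsilon$-strongly convex function minimized at zero. So $F_j'=\lambda_j$ is $(2\varepsilon)^{-1}$-Lipschitz and $\lambda_j(0)=0$. In particular,
$$
\lambda_j(\rho)\le\frac\rho{2\varepsilon},\qquad F_j(\rho')\le F_j(\rho)+\lambda_j(\rho)(\rho'-\rho)+\frac{(\rho'-\rho)^2}{4\varepsilon}. \tag{S2}
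$$
Fix $j<T$ and $\rho\ge0$. Put
$$
\delta=1/d,\qquad \rho_+=\sqrt{\rho^2+\delta},\qquad \lambda_+=\lambda_j(\rho_+),\qquad \lambda=\lambda_+\rho/\rho_+.
$$
Then
$$
\lambda_+^2-\lambda^2=\frac{\delta\lambda_+^2}{\rho_+^2}\le\frac\delta{4\varepsilon^2}=o(1),\qquad \lambda\rho+\sqrt{\delta(\lambda_+^2-\lambda^2)}=\lambda_+\rho_+.
$$
Use $\lambda$ as a candidate in the definition of $F_{j+1}(\rho)$, and apply part 2 of Lemma 1 with $\lambda'=\lambda_+$. Since $\varepsilon\lambda^2\le\varepsilon\lambda_+^2$, we obtain
$$
dF_{j+1}(\rho)\ge dF_j(\rho_+)-h(\lambda^2)-o(1). \tag{S3}
$$

*Step 3: one trading period.* Let $\mathbb Q$ be the law under which future returns are i.i.d. $\mathcal N(\mu_\parallel,I)$. Condition on the past at time $t$, drop the time index, and take $j=T-t-1$ and $\rho=\|S\|/d$ in Step 2. Then $R=d\rho_+$, $L=\lambda_+S/R$ and $\|L\|=\lambda$. Also $Y_{t+1}=Y_t(1-k^\top P)$, where $k=(b+L)/(\hat a+\lambda^2)$.

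Decompose $\Pi P$ into its coordinate $Z_1$ along $S$ and an orthogonal part $Z_2$. If $S=0$, use any direction in $b^\perp$. Under $\mathbb Q$, these are independent, with $Z_1\sim\mathcal N(0,1)$ and $\|Z_2\|^2\sim\chi^2_{p-2}$.

Let $R'=\|S+\Pi P\|$. The numbers $R'$ and $R$ are the lengths of the planar vectors $(\|S\|+Z_1,\|Z_2\|)$ and $(\|S\|,\sqrt d)$. Therefore
$$
(R'-R)^2\le Z_1^2+\big(\|Z_2\|-\sqrt d\big)^2\le Z_1^2+\big|\|Z_2\|^2-d\big|.
$$
We also have
$$
\lambda_+(R'-R)\le\lambda_+\frac{R'^2-R^2}{2R}=L^\top P+\frac{\lambda_+}{2R}\big(Z_1^2+\|Z_2\|^2-d\big).
$$
By (S2), $\lambda_+/(2R)\le1/(4\varepsilon d)$, and so
$$
dF_j(R'/d)\le dF_j(\rho_+)+L^\top P+\Delta,\qquad \Delta=\frac{Z_1^2+\big|\|Z_2\|^2-d\big|}{2\varepsilon d}.
$$

Because $L\perp\mu_\parallel$, weighting by $e^{L^\top P}$ contributes a factor $e^{\lambda^2/2}$ and shifts the mean of $P$ to $\mu_\parallel+L$. Under the shifted law, $Z_1\sim\mathcal N(\lambda,1)$ and $Z_2$ is unchanged. Since $\varepsilon d\asymp p^{3/4}$, we have $\Delta\to0$ in probability. The chi-square moment generating function shows that $\mathbb Ee^{4\Delta}$ is bounded. Thus $e^\Delta\to1$ in $L^2$, uniformly in $\lambda\le\sqrt{\hat m}$.

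Under the same law, $1-k^\top P$ has a bounded fourth moment. By (3) and (S1), its second moment is $(\hat a+\lambda^2)^{-1}+o(1)$. Hence
$$
\begin{aligned}
\mathbb E_{\mathbb Q}\big[(1-k^\top P)^2e^{dF_j(R'/d)}\big]
&\le\exp\big\{dF_j(\rho_+)+\lambda^2/2-\log(\hat a+\lambda^2)+o(1)\big\}\\
&\le\exp\big\{dF_{j+1}(\rho)+\hat m/2+o(1)\big\},
\end{aligned}
$$
where the second line uses (S3). Iterating over $t$ and using $F_T(0)=-C(T/d,0)$ gives
$$
\mathbb E_{\mathbb Q}\big[Y_T^2e^{dF_0(\|S_T\|/d)}\big]\le\exp\big\{-dC(T/d,0)+T\hat m/2+o(p)\big\}. \tag{S4}
$$

*Step 4: return to the true mean.* The density of the true law with respect to $\mathbb Q$ is $\exp\{(\Pi\mu)^\top S_T-T\|\Pi\mu\|^2/2\}$. Apply to all future returns a common orthogonal map that fixes $b$. This preserves $\mathbb Q$ and $Y_T$, and it rotates $S_T$. Averaging over such maps gives
$$
\mathbb E_\mu Y_T^2=e^{-T\|\Pi\mu\|^2/2}\,\mathbb E_{\mathbb Q}\big[Y_T^2\,\Psi(\|\Pi\mu\|\,\|S_T\|)\big].
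$$
Here $\Psi(x)=\mathbb Ee^{xU}$, and $U$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{p-1}$.

The density of $U$ is at most $\sqrt p\,(1-u^2)^{d/2}$, and $\Psi$ is increasing on $[0,\infty)$. Using $\|\Pi\mu\|^2\le\hat m$ and substituting $\lambda=\sqrt{\hat m}\,u$, we get
$$
\Psi(\|\Pi\mu\|\,\|S_T\|)\le2\sqrt p\,\exp\Big\{\max_{0\le\lambda<\sqrt{\hat m}}\big[\lambda\|S_T\|-df(\lambda^2)\big]\Big\}\le2\sqrt p\,e^{dF_0(\|S_T\|/d)+d\varepsilon\hat m}.
$$
Combining this with (S4), (S1) and the continuity in Lemma 1 yields
$$
\mathbb E_\mu Y_T^2\le e^{-p\Gamma(s)+o(p)}.
$$
Since $Y_T=1-G$, identity (2) gives $\mathcal E\ge\Gamma(s)-o(1)$.

Finally, $\Gamma(s)>0$ by Corollary 1, whose proof does not use Theorem 1. So $\mathbb E_\mu G\to1$, and the Sharpe ratio is eventually positive. ∎

### S2.2 A lower bound on the quadratic loss

Let $\Omega_p$ be the event $\big\{\|\sum_{t=0}^{T-1}P_t\|\le p^{5/4}\big\}$.

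**Lemma S1.** *Let $\pi=\mathcal N(b_p,m_pI/p)$, where $\|b_p\|^2\to q_0$ and $m_p\to m$. Let $A_p$ be Borel sets with $\pi(A_p)\to1$. Let $Y_0=1$ and $Y_{t+1}=Y_t-v_t^\top P_t$, where $v_t$ is any measurable function of $P_0,\dots,P_{t-1}$. If $T/p\to s$, then*
$$
\liminf_{p\to\infty}\frac1p\log\int_{A_p}\mathbb E_\mu\big[Y_T^2\mathbf 1_{\Omega_p}\big]\,\pi(d\mu)\ge-\Gamma(s).
$$

*Proof.* Fix a schedule of length $s$ starting from zero, with cost $\mathcal C$. It takes finitely many values, so all $z_j^2$ are below $m_p$ for large $p$. Constants below may depend on the schedule but not on the policy.

*Step 1: an auxiliary law $\nu$.* Divide the $T$ periods into consecutive blocks of lengths $T_j$ with $T_j/p\to\tau_j$. For $t$ in block $j$, put
$$
\kappa_t=\sqrt{(z_j^2-y_j^2)/(pT_j)}.
$$
If $t$ is the first period of a block $j\ge2$, put $\gamma_t=y_j/z_{j-1}$, with $0/0=1$. For all other $t\le T$, put $\gamma_t=1$.

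Draw the schedule and, independently, i.i.d. standard Gaussian scalars $\xi_0,\dots,\xi_{T-1}$. Start from $\ell_0=0$ and write $M_t=b_p+\ell_t$. At time $t$, draw $P_t$ from the density
$$
x\mapsto\frac{(Y_t-v_t^\top x)^2\,\varphi(x-M_t)}{N_t},\qquad N_t=(Y_t-v_t^\top M_t)^2+\|v_t\|^2. \tag{S5}
$$
By (3), $N_t\ge Y_t^2/(1+\|M_t\|^2)$. Inductively $Y_t\ne0$ almost surely, so (S5) is well defined.

Let $e_t=v_t/\|v_t\|$, or a fixed unit vector if $v_t=0$. Set
$$
Z_t=P_t-M_t,\qquad g_t=Z_t-(e_t^\top Z_t)e_t+\xi_te_t,\qquad \ell_{t+1}=\gamma_{t+1}(\ell_t+\kappa_tg_t).
$$
The weight in (S5) affects only the coordinate $e_t^\top Z_t$, which $g_t$ replaces by fresh noise. Hence, whatever the policy, the $g_t$ are i.i.d. $\mathcal N(0,I)$ and independent of the schedule.

Given the schedule, it follows that $\ell_t\sim\mathcal N(0,x_tI/p)$. Here $x_t=y_j^2+i(z_j^2-y_j^2)/T_j$ when $t$ lies $i$ periods after the start of block $j$, and $x_T=z_J^2$. Finally, take an independent $g_T\sim\mathcal N(0,I)$ and define
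$$
\mu=M_T+\sqrt{(m_p-x_T)/p}\;g_T.
$$
Call the resulting joint law $\nu$. Under $\nu$, the law of $\mu$ is exactly $\pi$.

*Step 2: change of measure.* Condition on the schedule and the $\xi_t$. The $\nu$-density of $(P_0,\dots,P_{T-1},\mu)$ is then
$$
\pi_T(\mu)\prod_{t<T}\frac{Y_{t+1}^2\,\varphi(P_t-M_t)}{N_t},
$$
where $\pi_T$ is the density of $\mathcal N(M_T,(m_p-x_T)I/p)$. The density under the original model is $\pi(\mu)\prod_t\varphi(P_t-\mu)$. Wherever the $\nu$-density is positive, $Y_T^2$ times the ratio of the original density to the $\nu$-density equals
$$
\frac{\pi(\mu)}{\pi_T(\mu)}\prod_{t<T}\frac{N_t}{Y_t^2}\,\frac{\varphi(P_t-\mu)}{\varphi(P_t-M_t)}.
$$
By (3) this is at least $e^W$, where
$$
\begin{aligned}
W={}&\sum_{t<T}\Big[(\mu-M_t)^\top Z_t-\tfrac12\|\mu-M_t\|^2-\log(1+\|M_t\|^2)\Big]\\
&+\frac p2\log\Big(1-\frac{x_T}{m_p}\Big)-\frac{p\|\mu-b_p\|^2}{2m_p}+\frac{\|g_T\|^2}2 .
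\end{aligned}
$$
With $A=\{\mu\in A_p\}\cap\Omega_p$, we conclude that
$$
\int_{A_p}\mathbb E_\mu\big[Y_T^2\mathbf 1_{\Omega_p}\big]\,\pi(d\mu)\ge\mathbb E_\nu\big[e^W\mathbf 1_A\big]. \tag{S6}
$$

*Step 3: the mean of $W$.* The construction through block $j$ uses the schedule only through $\mathcal G_j$. Each later multiplier $\gamma$ has conditional mean one, and each later $g$ has conditional mean zero. Thus $\ell_0,\dots,\ell_T,\mu-b_p$ is a martingale.

Moreover, for $t$ in block $j$, the conditional mean of $\mu-M_t$ given $\mathcal G_j$ and $(P_i,\xi_i)_{i\le t}$ is $\kappa_tg_t$. Consequently,
$$
\mathbb E_\nu(\mu-M_t)^\top Z_t=\mathbb E_\nu\big[\kappa_tg_t^\top Z_t\big]=(p-1)\mathbb E\kappa_t,\qquad \mathbb E_\nu\|\mu-M_t\|^2=m_p-\mathbb Ex_t.
$$
Jensen's inequality, applied given the schedule, yields
$$
\mathbb E_\nu\log(1+\|M_t\|^2)\le\mathbb E\log(1+\|b_p\|^2+x_t).
$$
The last two terms of $W$ have means $-p/2$ and $p/2$. Also $\sum_t\kappa_t\to\sum_j\sqrt{\tau_j(z_j^2-y_j^2)}$. Comparing the remaining Riemann sum with (5), we obtain
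$$
\mathbb E_\nu W\ge-p\,\mathcal C-o(p). \tag{S7}
$$

*Step 4: restriction to $A$.* By Cauchy–Schwarz, the density of $Z_t$ given the past and the schedule is at most $(1+(e_t^\top z)^2)\varphi(z)$. Therefore, conditionally, $\mathbb E(u^\top Z_t)^2\le4\|u\|^2$ for every $u$, and $\mathbb E\|Z_t\|^4=O(p^2)$.

Let $\bar\gamma_t=\prod_{i>t}\gamma_i$, which is bounded. We can write
$$
\mu-M_t=(\bar\gamma_t-1)\ell_t+\bar\gamma_t\kappa_tg_t+V_t.
$$
Given the schedule and all variables through period $t$, the vector $V_t$ is centered Gaussian with covariance at most $m_pI/p$. Since $\kappa_t=O(1/p)$, the inner product of each of these three terms with $Z_t$ is bounded in $L^2(\nu)$.

The variables $\|M_t\|^2$ and $\|\mu-M_t\|^2$ are also bounded in $L^2(\nu)$. The last three terms of $W$ have $L^2$ norm $O(p)$. Hence $\|W\|_{L^2(\nu)}=O(p)$.

Next, $P_t=M_t+g_t+(e_t^\top Z_t-\xi_t)e_t$. This gives $\mathbb E_\nu\|\sum_tP_t\|=O(T+\sqrt{Tp})=O(p)$, so $\nu(\Omega_p)\to1$. Since $\mu\sim\pi$, we have $\nu(A)\to1$.

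Cauchy–Schwarz now gives $\mathbb E_\nu[W\mid A]=\mathbb E_\nu W+o(p)$. By Jensen's inequality and (S7),
$$
\log\mathbb E_\nu\big[e^W\mathbf 1_A\big]\ge\log\nu(A)+\mathbb E_\nu[W\mid A]\ge-p\,\mathcal C-o(p).
$$
Combine this with (S6) and take the infimum over schedules. ∎

### S2.3 Proof of Theorem 1, part 2

The optimal $\alpha$ in (2) depends on $\mu$, so Lemma S1 does not apply directly. We first replace it by a constant.

Put $\beta=\theta^2-\zeta^2$. Under (8), the law of $\mu$ given the training sample is $\pi=\mathcal N(b_p,m_pI/p)$, where
$$
b_p=\zeta w+\frac\beta{\beta+p/n}(\hat\mu-\zeta w),\qquad \frac1{m_p}=\frac1\beta+\frac np.
$$
Here $m_p\to m$, and $\|b_p\|^2\to\zeta^2+\beta^2/(\beta+c)=q_0$ in probability.

Suppose the claim fails. Then there are $\delta>0$, a subsequence, and fixed training samples along it such that $\|b_p\|^2\to q_0$ and
$$
\pi(B)\ge\delta,\qquad\text{where } B=\{\mu:\mathcal E\ge\Gamma(s)+\eta\}.
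$$
For $\mu\in B$, let $\alpha(\mu)$ be the minimizer in (2). Let $\alpha_0$ be a median of $\alpha(\mu)$ under $\pi(\cdot\mid B)$. The sets $B_+=B\cap\{\alpha\ge\alpha_0\}$ and $B_-=B\cap\{\alpha\le\alpha_0\}$ each have measure at least $\delta/2$.

We use the Gaussian isoperimetric inequality (Borell, 1975). It states that if a Borel set has standard Gaussian measure at least $\Phi(x)$, then its closed $t$-neighborhood has measure at least $\Phi(x+t)$. Here $\Phi$ is the standard normal distribution function.

Let $A_p$ be the set of $\mu$ with $\|\mu\|\le\theta+1$ that lie at distance less than $p^{-1/3}$ from both $B_+$ and $B_-$. Since $p^{-1/3}\sqrt{p/m_p}\to\infty$, the inequality gives $\pi(A_p)\to1$.

For $\mu\in A_p$, choose $\mu_\pm\in B_\pm$ within distance $p^{-1/3}$. Because $\alpha_0$ lies between $\alpha(\mu_-)$ and $\alpha(\mu_+)$, convexity gives
$$
(1-\alpha_0G)^2\le(1-\alpha(\mu_-)G)^2+(1-\alpha(\mu_+)G)^2.
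$$
On $\Omega_p$, the log-likelihood ratio of $\mu$ to $\mu_\pm$ for the future returns is
$$
(\mu-\mu_\pm)^\top\sum_{t=0}^{T-1}P_t-\frac T2\big(\|\mu\|^2-\|\mu_\pm\|^2\big)=O(p^{11/12}).
$$
Therefore, uniformly over $\mu\in A_p$,
$$
\mathbb E_\mu\big[(1-\alpha_0G)^2\mathbf 1_{\Omega_p}\big]\le2e^{-p(\Gamma(s)+\eta)+o(p)}.
$$
This contradicts Lemma S1 applied to the holdings $\alpha_0v_t$.

For the last assertion, choose $\eta_p\downarrow0$ slowly enough that the event
$$
\{\mathcal E\ge\Gamma(s)+\eta_p\}\cup\big\{\,\big|\|\mu\|^2-\theta^2\big|+|w^\top\mu-\zeta|>\eta_p\big\}
$$
has probability tending to zero. For each $p$, select a mean at which its conditional probability is at most its unconditional probability. ∎

### S2.4 Proof of Theorem 2

*Step 1: equation (1).* Note that $\log(1+\bar q)=\min\{h(0),h(m)\}$. For $x_1\in(0,\bar q-q_0)$, put
$$
D(x)=2\big[h(x)-\log(a+x_1)\big]=m-x-2\log\frac{a+x_1}{a+x}.
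$$
This function is concave and positive at $0$ and $m$, so it is positive on $[0,m]$. With $q(u)=q_0+x_1$, equation (1) reads $u=\int_0^{x_1}D(x)^{-2}dx$.

The right side is a smooth function of $x_1$ with positive derivative, and it vanishes as $x_1\downarrow0$. As $x_1\uparrow\bar q-q_0$, either $D(0)$ or $D(x_1)=m-x_1$ tends to zero. Since $D$ is 1-Lipschitz, the integral then diverges. This proves the claims about $q(u)$.

*Step 2: deterministic schedules.* Take $x_1=q(s)-q_0$ and let $K(x)=\int_0^x dy/(2D(y))$. The arithmetic-geometric mean inequality gives
$$
h(x)-\sqrt{\dot x}=\log(a+x_1)+\frac{D(x)}2-\sqrt{\dot x}\ \ge\ \log(a+x_1)-K'(x)\dot x, \tag{S8}
$$
with equality when $\dot x=D(x)^2$.

The derivative of $f-K$ has the sign of $D(x)-(m-x)$, which is the sign of $x-x_1$. So $f-K$ is minimized at $x_1$. Every nondecreasing absolutely continuous path from zero therefore has cost at least
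$$
\Lambda(s,x_1)=s\log(a+x_1)-K(x_1)+f(x_1).
$$
The solution of $\dot x=D(x)^2$ with $x(0)=0$ reaches $x_1$ at time $s$ and attains this bound. Its piecewise linear interpolants are deterministic schedules whose costs converge to the bound.

Taking into account the dependence of $D$ on $x_1$, we compute
$$
\frac{\partial\Lambda}{\partial x_1}=\frac1{a+x_1}\Big(s-\int_0^{x_1}D(x)^{-2}dx\Big)=0.
$$
Hence the derivative of the optimal value in $s$ is $\log(1+q(s))$. The value tends to zero as $s\downarrow0$, so it equals $\Gamma_0(s)$.

*Step 3: the case $\theta^2\le\sqrt5-2$.* With $x=\lambda^2\le m$,
$$
\frac{d^2}{d\lambda^2}h(\lambda^2)=\frac{2(a-x)}{(a+x)^2}-1\ge\frac{2(1-\theta^2)}{(1+\theta^2)^2}-1\ge0.
$$
Given any schedule from zero, let $\lambda(t)=\sqrt{x(t)}$ and $\bar x(t)=(\mathbb E\lambda(t))^2$. Splits preserve $\mathbb E\lambda$, so $\bar x$ is absolutely continuous and nondecreasing. By Cauchy–Schwarz,
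$$
\mathbb E\sqrt{\dot x}=\mathbb E\sqrt{2\lambda\dot\lambda}\le\sqrt{2\,\mathbb E\lambda\,\mathbb E\dot\lambda}=\sqrt{\dot{\bar x}}.
$$
Jensen's inequality applies to both $h(\lambda^2)$ and $f(\lambda^2)$. The schedule therefore costs at least as much as the path $\bar x$, and so at least $\Gamma_0(s)$.

*Step 4: the case (9).* Suppose that $\lambda\mapsto K(\lambda^2)$ is convex. Then $\mathbb EK(y_j^2)\ge\mathbb EK(z_{j-1}^2)$. Integrating (S8) over each interval shows that any schedule from zero costs at least
$$
s\log(a+x_1)+\mathbb E\big[f(z_J^2)-K(z_J^2)\big]\ge\Gamma_0(s).
$$
The derivative of $K(\lambda^2)$ is $\lambda/D(\lambda^2)$. The required convexity is thus equivalent to $D-2xD'\ge0$ on $[0,m]$. Now
$$
D(x)-2xD'(x)=D(0)+\psi(x),\qquad \psi(x)=x+2\log\Big(1+\frac xa\Big)-\frac{4x}{a+x},
$$
and $D(0)>0$ is the left side of (9).

We bound $\psi$ in two ways. First, with $v=x/a$ and $a\ge1$,
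$$
\psi(x)\ge v+2\log(1+v)-\frac{4v}{1+v}.
$$
The right side is minimized at $v=\sqrt5-2$, where it equals $-0.1039\ldots>-1/9$. Second, $\log(1+v)\ge v/(1+v)$ gives
$$
\psi(x)\ge x\Big(1-\frac2a\Big)\ge-m\max\Big\{0,\frac{1-q_0}{1+q_0}\Big\}.
$$
So (9) implies the required convexity.

It remains to check the sufficient conditions for (9). If $q_0\ge1$, its right side is nonpositive. If $q_0<1$ and $\theta^2\ge3$, then $2\log(1+q_0)\ge q_0$, and so
$$
D(0)\ge\theta^2-2\log(1+\theta^2)\ge3-2\log4>1/9.
$$
Finally, as $s\downarrow0$ we have $D(0)\to m>m(1-q_0)/(1+q_0)$. ∎

### S2.5 Proof of Proposition 1

The hypothesis says that $h(0)=h(m)=\log(1+\theta^2)$. Since $h''$ is negative and bounded away from zero on $[0,m]$, we have $h(x)-h(0)\ge c_1x(m-x)$ for some $c_1>0$.

Put $\kappa=h(0)-1/s$. Along a deterministic schedule, $h-\sqrt{\dot x}\ge\kappa-\dot x/(4(h-\kappa))$. Since $f\ge0$,
$$
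\Gamma_0(s)\ge sh(0)-1-\int_0^m\frac{dx}{4\,(c_1x(m-x)+1/s)}=sh(0)-O(\log s).
$$

For the second bound, let $s$ be large. Take $J=\lceil s^{1/3}\rceil$ intervals of duration $\tau=s/J$. Put $\sigma=\tau^{-1/2}$ and $\lambda_*=\sqrt{m-1/s}$. Start with $y_1=0$ and proceed as follows.

- If $y_j=0$, set $z_j=\sigma$. Then set $y_{j+1}=\lambda_*$ with probability $\sigma/\lambda_*$, and $y_{j+1}=0$ otherwise.
- Once at $\lambda_*$, stay there.

An interval starting at zero contributes at most $\tau h(0)+\tau\sigma^2/2-\sqrt{\tau\sigma^2}=\tau h(0)-1/2$ to the cost. An interval at $\lambda_*$ contributes at most $\tau h(0)+\tau/(2s)$. The terminal cost is at most $\frac12\log(ms)$.

Since $J\sigma\to1$, the probability that all $J$ intervals start at zero is bounded below by some $c_2>0$. The cost is therefore at most $sh(0)-c_2J/2+O(\log s)$. ∎

### S2.6 Proof of Proposition 2

Let $\Pi_t$ project onto the subspace containing $v_t$, and let $k$ bound the dimensions of these subspaces. Since $v_t^\top\mu=v_t^\top\Pi_t\mu$, iterating (3) gives
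$$
\mathbb E_\mu(1-\alpha G)^2\ge\prod_{t<T}\big(1+\|\Pi_t\mu\|^2\big)^{-1}\quad\text{for every }\alpha.
$$
By (2) and concavity of the logarithm,
$$
\mathcal E\le\frac Tp\log\Big(1+\frac1T\sum_{t<T}\|\Pi_t\mu\|^2\Big).
$$
With $b_p$ and $m_p$ as in Section S2.3, the triangle inequality gives
$$
\Big(\frac1T\sum_{t<T}\|\Pi_t\mu\|^2\Big)^{1/2}\le\|b_p\|+\Big(\frac1T\sum_{t<T}\|\Pi_t(\mu-b_p)\|^2\Big)^{1/2}.
$$
Given the training sample, the last average has mean at most $km_p/p\to0$. Since $\|b_p\|^2\to q_0$ in probability, the upper bound follows.

For the policy $v_t=Y_tb/\hat a$, we have
$$
\mathbb E_\mu Y_T^2=\big[(1-b^\top\mu/\hat a)^2+\|b\|^2/\hat a^2\big]^T.
$$
By Step 1 of Section S2.1, the bracket tends to $1/(1+q_0)$ in probability. ∎

### S2.7 Proof of Corollary 1

The ordinary learning curve satisfies $u=\int_{q_0}^{q_{\rm L}(u)}(\theta^2-y)^{-2}dy$. The integrand in (1) is strictly larger than $(\theta^2-y)^{-2}$ for $y<q(u)$. Hence $q(u)<q_{\rm L}(u)$, and the upper bound follows from $\Gamma\le\Gamma_0$.

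For the lower bound, choose $s'\in(0,s)$ small enough that (9) holds at $s'$. Then $\Gamma(s')=\Gamma_0(s')>s'\log a$. Take any schedule of length $s$ from zero and subdivide it at time $s'$. After that time, use
$$
h(x)-\sqrt{\dot x}\ge\log a+\frac{m-x}2-\sqrt{\dot x}\ge\log a-f'(x)\dot x.
$$
Splits do not decrease $\mathbb Ef(x)$, because $f(\lambda^2)$ is convex in $\lambda$. The cost of the schedule is therefore at least the cost of its restriction to $[0,s']$ plus $(s-s')\log a$. This gives
$$
\Gamma(s)\ge\Gamma(s')+(s-s')\log a>s\log a.
$$

Finally, concavity gives $\min_{[0,m]}h=\log(1+\bar q)$. Bounding the sum in (5) as in Lemma 1 yields
$$
s\log(1+\bar q)-\sqrt{sm}\le\Gamma(s)\le\Gamma_0(s)\le s\log(1+\bar q).
$$
Dividing by $s$ proves the limit. ∎
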